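\documentclass{elsart}

\usepackage{amsfonts}
\usepackage{amssymb,amsmath}

\def\R{\mathbb R}
\def\EE{\mathbb E}
\def\A{\mathbf A}
\def\BB{\mathbf B}
\def\EEE{\mathbf E}
\def\II{\mathbf I}
\def\LL{\mathbf L}
\def\PPP{\mathbf P}
\def\QQ{\mathbf Q}
\def\RRR{\mathbf R}
\def\U{\mathbf U}
\def\V{\mathbf V}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\g{\mathbf g}
\def\p{\mathbf p}
\def\q{\mathbf q}
\def\uu{\mathbf u}
\def\vv{\mathbf v}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\eps{\varepsilon}
\def\Sum{\mathcal S}
\def\dist{\text{dist}}
\def\Var{\text{Var}\,}

\begin{document}

\begin{frontmatter}
\title{Blown up approximation of 0-1 matrices with few large singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far, in spectral norm, a 0-1 matrix whose $(k+1)$st singular
value is at most $\eps$ can be from all matrices made of at most
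$a\times a$ constant blocks. For all $k,a,\eps\ge1$ we construct examples
for which this distance is at least of order $\eps+\tau a^{-1/k}$, where
$$
 \tau=\max\left\{\frac{\eps^2}{\sqrt k},\
 \min\left(\eps^{3/2}k^{1/4},\frac{\eps^2}{1+\ln\eps}\right)\right\}.
$$
For $a\ge C_0^k$ we prove a matching upper bound, valid for matrices of any
size. All the constants, including $C_0$, are absolute. This shows what remains
of the structure theorem of Bolla, Friedl and Kr\'amli for 0-1 matrices when
its assumption on the singular vectors is dropped. For $n\times n$ matrices,
with $k$ and $a\ge C_0^k$ fixed, their error bound ${\cal O}(\sqrt n)$ is
then guaranteed if and only if $\eps={\cal O}(n^{1/4})$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A block pattern hidden in a large data matrix leaves a trace in the singular
values, and one would like to infer the pattern from this trace. Bolla,
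Friedl and Kr\'amli~\cite{BFK}, extending~\cite{bolla05}, studied $m\times n$
matrices obtained by adding independent, centered, bounded noise to a fixed
number of constant blocks of comparable sizes. Such a matrix has a few
singular values of order $\sqrt{mn}$, the others being
${\cal O}(\sqrt{m+n})$. In Section~5 of~\cite{BFK} a converse is proved for
matrices with bounded entries. Suppose that only $k$ singular values exceed
the order $\sqrt{m+n}$. Suppose also that the row and column representatives
given by the corresponding singular vectors form clusters whose inner
variances sum to ${\cal O}(\frac{m+n}{mn})$. Then the matrix is within
${\cal O}(\sqrt{m+n})$ of a block-constant one in spectral norm.

Our aim is to find out how much of this converse follows from the singular
values alone. For real matrices nothing does: the $n\times n$ matrix
$(ij/n^2)$ has rank one, yet its distance from the matrices with a bounded
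number of blocks is of order $n$. For 0-1 matrices, the case singled out
in~\cite{BFK}, the situation is different, since a 0-1 matrix of rank $k$ has
at most $2^k$ distinct rows and at most $2^k$ distinct columns.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $s_i(\A)$ for the $i$th largest singular value, which
is zero if $i$ exceeds the rank. The letters $c$ and $C$ denote positive
absolute constants that may change from line to line.

\begin{defn}
A real matrix is {\em $a$-blown up} if its rows and its columns can each be
partitioned into at most $a$ classes so that the matrix is constant on every
block. Let $\beta_a(\A)$ be the spectral norm distance of $\A$ from the
$a$-blown up matrices, and $\rho_a(\A)$ its distance from the matrices with
at most $a$ distinct rows.
\end{defn}

No condition is imposed on the sizes of the classes. If $\Pi$ is the
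orthogonal projection that averages over the classes of equal rows of $\BB$,
then $\|(\II-\Pi)\A\|\le\|\A-\BB\|$. Doing the same for the columns and using
$\A-\Pi\A\Pi'=(\II-\Pi)\A+\Pi\A(\II-\Pi')$, we get
\begin{equation}\label{rhobeta}
 \rho_a(\A)\le\beta_a(\A)\le\rho_a(\A)+\rho_a(\A^T).
\end{equation}

\begin{defn}
For positive integers $k,a$ and real $\eps\ge1$, let $\Phi(k,a,\eps)$ be the
supremum of $\beta_a(\A)$ over all 0-1 matrices $\A$, of any size, with
$s_{k+1}(\A)\le\eps$. Further, let
$$
 \tau=\tau(k,\eps)=\max\left\{\frac{\eps^2}{\sqrt k},\
 \min\left(\eps^{3/2}k^{1/4},\frac{\eps^2}{1+\ln\eps}\right)\right\}.
$$
\end{defn}

We shall prove that, with an absolute constant $C_0$,
\begin{equation}\label{main}
 c\,(\eps+\tau a^{-1/k})\le\Phi(k,a,\eps)\le C\,(\eps+\tau a^{-1/k})
 \qquad (a\ge C_0^k).
\end{equation}
The lower bound holds for every $a$. The upper bound needs exponentially many
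classes, because $\Phi$ is infinite for $a<2^k$. For fixed $k$ and
$a\ge C_0^k$ the error is therefore quadratic in $\eps$, whatever the size of
the matrix. The dependence on $k$ is not monotone. For large $\eps$,
$$
 \tau=\begin{cases}
 \eps^2/\sqrt k & \text{if } k\le\eps^{2/3},\\
 \eps^{3/2}k^{1/4} & \text{if } \eps^{2/3}\le k\le\eps^2/(1+\ln\eps)^4,\\
 \eps^2/(1+\ln\eps) & \text{if } k\ge\eps^2/(1+\ln\eps)^4 ,
 \end{cases}
$$
so $\tau$ falls from $\eps^2$ to $\eps^{5/3}$ and then rises again.

The closest earlier bound known to us comes from the Frobenius norm.
Deshpande, Rademacher, Vempala and Wang~\cite{DRVW} showed that the span of
$k$ suitable columns approximates a matrix within $\sqrt{k+1}$ times the best
rank $k$ error in that norm. For a 0-1 matrix this gives
\begin{equation}\label{old}
 \beta_{2^k}(\A)\le2\,s_{k+1}(\A)\sqrt{(k+1)\min\{m,n\}},
\end{equation}
which grows with the size. Clustering in spectral norm was studied by Kumar
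and Kannan~\cite{KK}, Awasthi and Sheffet~\cite{AS}, and Sinop~\cite{Sinop}.
There the task is to find a good partition if one exists, whereas we ask how
good the best one must be. Regularity lemmas under spectral
assumptions~\cite{OT,bolla13} measure the error in cut norm or by
discrepancy. Block structure in 0-1 matrices has also been derived from other
hypotheses, such as bounded factorization norm~\cite{GH} or closeness to a
multiple of a projection~\cite{Lin}.

Two published results will be used in an essential way. The first is due to
Kyng, Luh and Song~\cite[Theorem 1.4]{KLS}.

\begin{lem}\label{kls}
Let $\xi_1,\dots,\xi_N$ be independent real random variables with finite
supports, let $\uu_1,\dots,\uu_N\in\R^d$, and put
$\sigma^2=\|\sum_i\Var(\xi_i)(\uu_i\uu_i^T)^2\|$. Then
$\|\sum_i(\xi_i-\EE\xi_i)\uu_i\uu_i^T\|\le4\sigma$ for some outcome.
\end{lem}

The second is the I-MMSE formula of Guo, Shamai and Verd\'u~\cite{GSV},
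written here in terms of the noise level. Mutual information is measured with
natural logarithms.

\begin{lem}\label{immse}
Let $\z$ be a random vector in $\R^k$ with finitely many values, and let $\g$
be an independent standard Gaussian vector. For $\theta>0$,
$$
 I(\z;\z+\theta\g)=\int_\theta^\infty
 \EE\,\|\z-\EE(\z\mid\z+u\g)\|^2\,\frac{du}{u^3}.
$$
\end{lem}

We also use the Schur test, by which a matrix with absolute row and column
sums at most $D$ has norm at most $D$, and the bound $(r\sqrt{2\pi e/d})^d$
for the volume of a ball of radius $r$ in $\R^d$.

In Section~\ref{examples} we construct the examples giving the lower bound
in~(\ref{main}). The next two sections show that no example does better when
$a\ge C_0^k$. In Section~\ref{spread} we limit how widely the row
representatives of a 0-1 matrix can be spread, and in Section~\ref{upper} we
turn this into a blown up approximation. In Section~\ref{conseq} we return to
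the theorem of~\cite{BFK}.

\section{Matrices far from being blown up}\label{examples}

The main examples are obtained by rounding matrices of probabilities.

\begin{lem}\label{round}
Let $\PPP$ have entries in $[0,1]$, and suppose that all row and column sums
of the matrix $(P_{ij}(1-P_{ij}))$ are at most $\eps^2/256$. Then there is a
0-1 matrix $\A$ with $\|\A-\PPP\|\le\eps/2$.
\end{lem}

\begin{pf}
Let $\PPP$ be $m\times n$. Apply Lemma~\ref{kls} to 0-1 variables with means
$P_{ij}$ and to the vectors
$\uu_{ij}=\mathbf e_i+\mathbf e_{m+j}\in\R^{m+n}$. In the semidefinite order,
$(\uu_{ij}\uu_{ij}^T)^2\preceq
4(\mathbf e_i\mathbf e_i^T+\mathbf e_{m+j}\mathbf e_{m+j}^T)$. Hence
$\sigma^2\le\eps^2/64$. The matrix $\A-\PPP$ is an off-diagonal block of the
sum in Lemma~\ref{kls}.
\qed
\end{pf}

Let $G_T$ be the set of midpoints of the $T$ equal subintervals of
$[-\frac12,\frac12]$. The following volume estimate is standard in
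quantization theory (cf.~\cite{GL}).

\begin{lem}\label{grid}
If $Q\subset\R^d$ has at most $a$ points and $T\ge50a^{1/d}$, then the
average of $\dist^2(\x,Q)$ over $\x\in G_T^d$ is at least $d\,a^{-2/d}/400$.
\end{lem}

\begin{pf}
Put $r=\sqrt d\,a^{-1/d}/10$. The balls of radius $r$ around $Q$ have total
volume at most $1/2$. So the root mean square distance from $Q$ of a uniform
point of $[-\frac12,\frac12]^d$ is at least $r/\sqrt2$. Moving the point to
the nearest grid point changes the distance by at most
$\sqrt d/(2T)\le r/10$, and what remains is more than $r/2$.
\qed
\end{pf}

Note that $\rho_a$ is 1-Lipschitz in spectral norm, and that
$\rho_a(\PPP)\ge\rho_a(\PPP\U)$ if $\U$ has orthonormal columns. Our first
example is a sparse matrix in which the row densities on $k$ groups of
columns fill a cube.

\begin{prop}\label{ex1}
Let $k\ge1$, $\eps\ge1$, $T\ge50$, and let $n\ge\eps^2/256$ be a multiple of
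$kT^k$. There is an $n\times n$ 0-1 matrix $\A$ with $s_{k+1}(\A)\le\eps/2$,
$$
 s_k(\A)\ge\frac{c\,\eps^2}{\sqrt k}-\frac\eps2,\qquad\text{and}\qquad
 \rho_a(\A)\ge\frac{c\,\eps^2}{\sqrt k}\,a^{-1/k}-\frac\eps2
 \quad\text{for all } a\le(T/50)^k .
$$
\end{prop}

\begin{pf}
Label the rows by $\x\in G_T^k$ and the columns by $t\in\{1,\dots,k\}$, using
each label equally often. Put $\delta=\eps^2/(256n)$ and
$P(\x,t)=\delta(\frac12+x_t)$. Then $\PPP$ has rank at most $k$, and
Lemma~\ref{round} gives a 0-1 matrix $\A$ within $\eps/2$ of it.

Let the columns of $\U$ be the normalized indicator vectors of the $k$ column
groups. Then $\PPP\U=\delta\sqrt{n/k}\,\X$, where $\X$ is the $n\times k$
matrix with entries $\frac12+x_t$. The uniform distribution on $G_T$ has
variance at least $1/16$, so $s_k(\X)\ge\sqrt n/4$. If $\QQ$ has at most $a$
distinct rows, Lemma~\ref{grid} gives
$$
 \|\X-\QQ\|\ge\|\X-\QQ\|_F/\sqrt k\ge\sqrt n\,a^{-1/k}/20 .
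$$
The assertions follow, as $\delta n=\eps^2/256$.
\qed
\end{pf}

To avoid the loss of $\sqrt k$, we replace the linear density by an average
of Riesz products. This creates terms of higher degree, which must not
produce large singular values. The terms of odd degree are suppressed by the
choice of the averaging measure. This device goes back to
Pisier~\cite{Pisier} and M\'ela~\cite{Mela}; we need a nonnegative measure
with a small second moment.

\begin{lem}\label{moments}
There is an absolute constant $c_0>0$ such that for every $0<h\le1$ there is
a nonnegative measure $\mu$ on $[-1,1]$ whose moments $\mu_j=\int u^j\,d\mu$
satisfy
$$
 \mu_0\le1,\quad \mu_1=c_0h,\quad \mu_2\le h^2,\quad
 \mu_j=0\ \text{ for odd } j \text{ with } 3\le j\le1/h .
$$
\end{lem}

\begin{pf}
Fix a smooth, odd, compactly supported function $\psi$ with $\psi(t)=t$ on
$[-1,1]$. By Fourier inversion,
$\psi(t)=\int_\R\sin(t\varphi)f(\varphi)\,d\varphi$ with a real, odd, rapidly
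decreasing $f$. As $f$ is odd, it may be replaced here by $2f_+$, twice its
positive part. Let $c_0^{-1}=\int2(1+\varphi^2)f_+\,d\varphi$, and let $\mu$
be the image of the measure $2c_0f_+\,d\varphi$ under
$\varphi\mapsto\sin(h\varphi)$. Then $\mu_0\le1$ and $\mu_2\le h^2$.

For odd $j\le1/h$ write $\sin^jt=\sum_{l=1}^jb_l\sin(lt)$. We obtain
$\mu_j=c_0\sum_lb_l\psi(lh)=c_0h\sum_l l\,b_l$. The last sum is the
derivative of $\sin^jt$ at zero, which is $1$ for $j=1$ and $0$ otherwise.
\qed
\end{pf}

A nonnegative measure cannot cancel the terms of even degree in this way. We
reduce them by placing the sparse matrix on a dense 0-1 background, adding
ones where the background is $0$ and deleting ones where it is $1$. The
resulting signs cancel in the odd terms, but they shrink the even terms by a
factor of order $\sqrt k$.

\begin{prop}\label{ex2}
Let $k\ge4$, $a\ge1$ and $\eps\ge1$. There is a 0-1 matrix $\A$ with
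$s_{k+1}(\A)\le\eps$ and
$$
 \rho_a(\A)\ge c\,\min\left(\eps^{3/2}k^{1/4},\frac{\eps^2}{1+\ln\eps}\right)
 a^{-1/(k-2)}-\frac\eps2 .
$$
\end{prop}

\begin{pf}
Put $K=k-1$, take $T\ge50a^{1/(k-2)}$, and let $\mu$ be the measure of
Lemma~\ref{moments} for
$$
 h=\frac12\min\left(\frac{k^{1/4}}{\sqrt\eps},\frac1{1+\ln\eps}\right).
$$
The row labels are the pairs $(l,\x)$, where $l\in\{1,\dots,K\}$ and
$\x=(x_t)_{t\ne l}\in G_T^{K-1}$. The column labels are the vectors
$\y\in\{-1,1\}^K$. Let $n$ be a large common multiple of the numbers of row
and column labels, and use each label equally often in an $n\times n$ matrix.
With $\delta=\eps^2/(256n)$, define
$$
 F(l,\x,\y)=\int\prod_{t\ne l}(1+u\,y_lx_ty_t)\,d\mu(u),\qquad
 P(l,\x,\y)=\frac{1-y_l}2+\delta\,y_lF(l,\x,\y).
$$
We have $0\le F\le2^K$. Hence, for large $n$, the entries of $\PPP$ lie in
$[0,1]$ and $P(1-P)\le\delta F$. The average of $F$ along each row and each
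column is $\mu_0\le1$. So Lemma~\ref{round} gives a 0-1 matrix $\A$ with
$\|\A-\PPP\|\le\eps/2$.

For $W\subset\{1,\dots,K\}$ write $y_W=\prod_{t\in W}y_t$, and similarly for
$\x$. Expanding the product,
$$
 y_lF=\sum_{U\not\ni l}\mu_{|U|}\,y_l^{|U|+1}x_Uy_U
 =\sum_{|W|\text{ odd}}f_W(l,\x)\,y_W,
$$
where $f_W(l,\x)=\mu_{|W\setminus\{l\}|}\,x_{W\setminus\{l\}}$. With respect
to the uniform distributions on the labels, the functions $y_W$ are
orthonormal. The functions $f_W$ are orthogonal, because for each $l$ the map
$W\mapsto W\setminus\{l\}$ is injective on sets of odd size.

Let $|W|=w\ge3$ be odd. The event $l\in W$ has probability $w/K$, and
$|x_t|\le\frac12$. Therefore
$$
 (\EE f_W^2)^{1/2}\le2^{-w}|\mu_w|+2^{1-w}\sqrt{\frac wK}\,\mu_{w-1}
 \le2^{-1/h}+\frac{h^2}{\sqrt K}\le\frac2\eps .
$$
By orthogonality, the terms with $|W|\ge3$ together contribute to $\PPP$ a
matrix of norm at most $\delta n\cdot2/\eps=\eps/128$. The rest of $\PPP$ has
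its rows in the span of $1,y_1,\dots,y_K$, so it has rank at most $k$. Thus
$s_{k+1}(\A)\le\eps$.

Let $\U$ have the orthonormal columns $y_t/\sqrt n$ $(t=1,\dots,K)$. In a row
of $\PPP\U$ with label $(l,\x)$, the entry in column $t\ne l$ is
$\delta\sqrt n\,\mu_1x_t$. Suppose that $\QQ$ has at most $a$ distinct rows.
Applying Lemma~\ref{grid} with $d=K-1$, separately for each $l$, we get
$$
 \|\PPP\U-\QQ\|^2\ge\frac1K\|\PPP\U-\QQ\|_F^2
 \ge\frac{K-1}{400K}\,(\delta n\mu_1)^2a^{-2/(k-2)} .
$$
Since $\delta n\mu_1=c_0\eps^2h/256$, the proof is complete.
\qed
\end{pf}

\begin{thm}\label{lower}
For all positive integers $k,a$ and all $\eps\ge1$,
$$
 \Phi(k,a,\eps)\ge c\,(\eps+\tau a^{-1/k}).
$$
\end{thm}

\begin{pf}
Consider the block diagonal matrix with $a+1$ all-one blocks of size
$\lfloor\eps\rfloor\times\lfloor\eps\rfloor$. Its $a+1$ nonzero singular
values equal $\lfloor\eps\rfloor$, while an $a$-blown up matrix has rank at
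most $a$. Hence $\Phi\ge\eps/2$. This settles the case $a>\eps^k$, because
$\tau\le\eps^2$. It also allows us to drop the terms $-\eps/2$ in
Propositions~\ref{ex1} and~\ref{ex2} at the cost of a factor $2$.

If $k\le3$ or $k\le\eps^{2/3}$, then $\tau\le2\eps^2/\sqrt k$, and
Proposition~\ref{ex1} gives the result. In the remaining case $k\ge4$,
$\eps\le k^{3/2}$ and $a\le\eps^k$, so
$$
 a^{\frac1{k-2}-\frac1k}\le\eps^{2/(k-2)}\le k^{3/(k-2)}\le8 .
$$
Then the two propositions give the two terms of the maximum defining $\tau$.
\qed
\end{pf}

\begin{rem}
If $a<2^k$, then $\Phi(k,a,\eps)=\infty$. Indeed, let $\A$ have $k$ columns
and contain each vector of $\{0,1\}^k$ as a row $t$ times. Given any $a$
points, one of these vectors is at distance at least $1/2$ from all of them.
So $\rho_a(\A)\ge\sqrt{t/(4k)}$, although $s_{k+1}(\A)=0$.
\end{rem}

\section{Spread of the row representatives}\label{spread}

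In this section and the next, $\A$ is an $m\times n$ 0-1 matrix with
$s_{k+1}(\A)\le\eps$, where $\eps\ge1$. Adding zero rows and columns, we may
assume $m,n>k$. Let the columns of $\V$ be $k$ leading orthonormal right
singular vectors of $\A$, and put
$$
 \Z=\A\V,\qquad \LL=\Z\V^T,\qquad \EEE=\A-\LL .
$$
Then $\|\EEE\|\le\eps$ and $\EEE\V=\mathbf 0$. The rows
$\z_1,\dots,\z_m\in\R^k$ of $\Z$ will be called the {\em representatives}.
Write the $j$th row of $\V$ as $w_j\vv_j$, with $w_j\ge0$ and $\|\vv_j\|=1$.
Thus $L_{ij}=w_j\langle\z_i,\vv_j\rangle$ and $\sum_jw_j^2=k$.

We compare pairs of rows whose representatives are confused by Gaussian
noise. Given a nonempty set $Y$ of row indices and $\theta>0$, choose
$i\in Y$ uniformly, and independently a standard Gaussian $\g\in\R^k$. Given
$\z_i+\theta\g$, let $i'$ be a conditionally independent copy of $i$, and
define $\g'$ by
$$
 \z_{i'}+\theta\g'=\z_i+\theta\g .
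$$
The pairs $(i,\g)$ and $(i',\g')$ are exchangeable. In particular, $i'$ is
uniform on $Y$, and both $\gamma_j=\langle\g,\vv_j\rangle$ and
$\gamma_j'=\langle\g',\vv_j\rangle$ are standard normal. Expectation in this
experiment is denoted by $\EE_{Y,\theta}$. Put
\begin{gather*}
 \Delta_j=A_{i'j}-A_{ij}=\ell_j+d_j,\qquad\text{where}\\
 \ell_j=L_{i'j}-L_{ij}=\theta w_j(\gamma_j-\gamma_j'),\qquad
 d_j=E_{i'j}-E_{ij}.
\end{gather*}
The expectation of $\sum_j\ell_j^2=\|\z_{i'}-\z_i\|^2$ is twice the mean
square error in Lemma~\ref{immse}. Hence
\begin{equation}\label{info}
 I_Y(\theta):=I(\z_i;\z_i+\theta\g)
 =\frac12\int_\theta^\infty\EE_{Y,u}\Big(\sum_j\ell_j^2\Big)\frac{du}{u^3}.
\end{equation}

Let $\chi(x)=x$ for $x\ge\frac12$ and $\chi(x)=0$ otherwise, and set
$$
 H_j=\chi(2\theta w_j|\gamma_j|)+\chi(2\theta w_j|\gamma_j'|).
$$
Since $\Delta_j\in\{-1,0,1\}$, we have the alternative
\begin{equation}\label{alt}
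\begin{aligned}
 |\Delta_j|&\le4d_j^2 &&\text{if } |\ell_j|<\tfrac12,\\
 H_j&\ge\max\{|\ell_j|,\theta w_j|\gamma_j|\} &&\text{if } |\ell_j|\ge\tfrac12 .
\end{aligned}
\end{equation}
The function $b(\theta)=\EE_{Y,\theta}\sum_jH_j$ does not depend on $Y$. From
$\int_0^\infty\chi(\theta x)\theta^{-3}d\theta=2x^2$ $(x\ge0)$ we get
\begin{equation}\label{bint}
 \int_0^\infty b(\theta)\,\frac{d\theta}{\theta^3}=16k .
\end{equation}

The next lemma is the source of the quantity $\tau$. It treats many sets of
rows at once, each with its own noise level.

\begin{lem}\label{key}
Let the $Y_\alpha$ be disjoint sets of row indices, each of size at least
$e^{2k}$. Let $\theta_\alpha>0$, and put
$$
 \sigma^2=\sum_\alpha|Y_\alpha|\theta_\alpha^2,\qquad
 \Sum[\,\cdot\,]=\sum_\alpha|Y_\alpha|\,\EE_{Y_\alpha,\theta_\alpha}[\,\cdot\,].
$$
For every $0<\omega\le\omega_0:=\eps^2/(2\tau\sqrt k)$,
\begin{equation}\label{keyineq}
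 \Sum\Big[\sum_j\ell_j^2\Big]\le C\Big(\omega k\sigma^2+
 \frac{\eps^2\sqrt k\,\sigma}{\omega}
 +\sum_\alpha|Y_\alpha|\,b(\theta_\alpha)\Big).
\end{equation}
\end{lem}

\begin{pf}
Note that $\omega_0\le\frac12$. Inside $\Sum$, the letter $\theta$ stands for
the noise level of the set in question. Under $\Sum$, both $i$ and $i'$ are
distributed according to the counting measure on $\bigcup_\alpha Y_\alpha$.

We begin with two estimates. For fixed vectors $\y_j$ in a Euclidean space,
$\sum_i\|\sum_jE_{ij}\y_j\|^2\le\eps^2\sum_j\|\y_j\|^2$. By the
Cauchy--Schwarz inequality, every random vector $\xi$ in that space satisfies
\begin{equation}\label{op}
 \Big|\Sum\Big[\sum_jd_j\langle\xi,\y_j\rangle\Big]\Big|
 \le2\eps\,\Sum\big[\|\xi\|^2\big]^{1/2}\Big(\sum_j\|\y_j\|^2\Big)^{1/2}.
\end{equation}
Next, the row and column sums of $(E_{ij}^2)$ are at most $\eps^2$, so the
Schur test gives
\begin{equation}\label{schur}
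 \Sum\Big[\sum_j\theta w_jE_{ij}^2\Big]\le\eps^2\sqrt k\,\sigma,\qquad
 \Sum\Big[\sum_j\theta w_jd_j^2\Big]\le4\eps^2\sqrt k\,\sigma .
\end{equation}

{\it Case 1: $2\omega\sqrt k\le1+\ln\eps$.} Put
$$
 T_j=\frac{\theta w_j}{\omega}\big(\sin(\omega\gamma_j)-\sin(\omega\gamma_j')\big),
$$
and write $\ell_j^2=\ell_j(\ell_j-T_j)+\Delta_jT_j-d_jT_j$. As
$|\ell_j-T_j|\le\theta w_j\omega^2(|\gamma_j|^3+|\gamma_j'|^3)$, the first
term contributes at most $C\omega^2k\sigma^2$. We have $|T_j|\le|\ell_j|$ and
$|T_j|\le2\theta w_j/\omega$, so by~(\ref{alt}),
$$
 |\Delta_jT_j|\le H_j+8\theta w_jd_j^2/\omega .
$$
In view of~(\ref{schur}), the contribution of the second term is bounded by
the right side of~(\ref{keyineq}).

For the third term we expand the sine in tensor powers, as in Krivine's proof
of Grothendieck's inequality~\cite{Krivine}. Apply~(\ref{op}) with
$\y_j=w_j\vv_j^{\otimes p}$ and with $\xi=\theta\g^{\otimes p}$ or
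$\xi=\theta(\g')^{\otimes p}$. Since $\EE\|\g\|^{2p}\le(k+2p)^p$,
$$
 \Big|\Sum\Big[\sum_jd_jT_j\Big]\Big|\le\frac{4\eps\sqrt k\,\sigma}{\omega}
 \sum_{p\ge1}\frac{\omega^p(k+2p)^{p/2}}{p!}.
$$
Here $(k+2p)^{p/2}\le(2k)^{p/2}+(4p)^{p/2}$, so the series is at most
$$
 e^{\omega\sqrt{2k}}+\sum_{p\ge1}\frac{p^{p/2}}{p!}\le C\eps .
$$
This proves~(\ref{keyineq}) in Case 1.

{\it Case 2: $2\omega\sqrt k>1+\ln\eps$.} By the definition of $\tau$,
$$
 2\omega\sqrt k\le\eps^2/\tau\le\max\{\eps^{1/2}k^{-1/4},\,1+\ln\eps\}.
$$
So the maximum is attained by its first term. Also $\ln\eps<\sqrt k$. Hence
\begin{equation}\label{case2}
 \omega^2k^{3/2}\le\eps\qquad\text{and}\qquad|Y_\alpha|\ge\eps^2 .
\end{equation}
By exchangeability,
$$
 \Sum\Big[\sum_j\ell_j^2\Big]=2\,\Sum\Big[\sum_j\theta w_j\ell_j\gamma_j\Big]
 =2\,\Sum\Big[\sum_j\theta w_j(\Delta_j-d_j)\gamma_j\Big].
$$
By~(\ref{op}) with $\xi=\theta\g$ and $\y_j=w_j\vv_j$, the part containing
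$d_j$ is at most $4\eps k\sigma\le4\eps^2\sqrt k\,\sigma/\omega$ in absolute
value. For the other part, (\ref{alt}) and
$|\gamma_j|\le1/\omega+\omega\gamma_j^2$ give
$$
 \theta w_j\Delta_j\gamma_j\le H_j+4\theta w_jd_j^2/\omega
 +\omega\,\theta w_j|\Delta_j|\gamma_j^2 .
$$
The first two terms are treated as before, so it remains to estimate
$\omega\,\Sum[\sum_j\theta w_j|\Delta_j|\gamma_j^2]$.

For 0-1 entries the sign of $\Delta_j$ is determined by $A_{ij}$. Thus
\begin{equation}\label{sign}
 |\Delta_j|=(1-2A_{ij})\Delta_j
 =(1-2A_{ij})\ell_j-2E_{ij}d_j+(1-2L_{ij})d_j .
\end{equation}
The first term on the right contributes at most $C\omega k\sigma^2$. For the
second, use $2|E_{ij}d_j|\gamma_j^2\le E_{ij}^2\gamma_j^4+d_j^2$. Since $\g$
is independent of $i$, (\ref{schur}) bounds its contribution by
$7\omega\eps^2\sqrt k\,\sigma$.

For the third term, the matrix with entries $w_j(1-2L_{ij})$ has rank at most
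$k+1$. Expanding its rows in an orthonormal basis of its row space, we can
write these entries as $\langle\p_i,\q_j\rangle$, where
$$
 \sum_j\|\q_j\|^2\le k+1,\qquad
 \|\p_i\|^2=\sum_jw_j^2(1-2L_{ij})^2\le\sum_jw_j^2(2+8E_{ij}^2).
$$
By~(\ref{case2}), $\theta_\alpha^2\le\sigma^2/\eps^2$ for all $\alpha$.
Together with $\sum_iE_{ij}^2\le\eps^2$ this gives
$\Sum[\theta^2\|\p_i\|^2]\le10k\sigma^2$. Now apply~(\ref{op}) with
$\xi=\theta\,\p_i\otimes\g\otimes\g$ and
$\y_j=\q_j\otimes\vv_j\otimes\vv_j$. As $\EE\|\g\|^4\le3k^2$, the third term
of~(\ref{sign}) contributes at most $C\omega\eps k^2\sigma$.
By~(\ref{case2}), this is at most $C\eps^2\sqrt k\,\sigma/\omega$.
\qed
\end{pf}

For $\lambda\ge1$, apply the lemma with the noise levels
$\lambda\theta_\alpha$ and with $\omega=\omega_0/\sqrt\lambda$. The right
side of~(\ref{keyineq}) is then at most
$$
 C\Big(\lambda^{3/2}k(\sigma^2+\tau\sigma)
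 +\sum_\alpha|Y_\alpha|\,b(\lambda\theta_\alpha)\Big).
$$
Integrate against $\lambda^{-3}d\lambda$ over $[1,\infty)$. By~(\ref{info})
and~(\ref{bint}), under the assumptions of Lemma~\ref{key},
\begin{equation}\label{infoineq}
 \sum_\alpha|Y_\alpha|\,\theta_\alpha^2\,I_{Y_\alpha}(\theta_\alpha)
 \le C_1k(\sigma^2+\tau\sigma)
\end{equation}
with an absolute constant $C_1$. From now on $M=M_0^k$, where the integer
$M_0$ is an absolute constant so large that, for all $k\ge1$,
\begin{equation}\label{M}
 \tfrac34\ln M-\ln2>\max\{2C_1,20\}\,k .
\end{equation}
In particular, $M\ge e^{2k}\ge k^2$.

\begin{defn}
Let $r>0$. A nonempty set $Y$ of row indices is {\em $r$-spread} if every
open ball of radius $r$ in $\R^k$ contains $\z_i$ for at most $|Y|/M$ indices
$i\in Y$.
\end{defn}

\begin{prop}\label{spreadprop}
(i) If the sets $Y_\alpha$ are disjoint and $Y_\alpha$ is $r_\alpha$-spread,
then $\sum_\alpha|Y_\alpha|r_\alpha^2\le4k\tau^2$.

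(ii) The representatives can be covered by $M$ balls of radius $4\eps$.
\end{prop}

\begin{pf}
Let $Y$ be $r$-spread, so that $|Y|\ge M$, and put $\theta=r/(2\sqrt k)$.
Consider the event that $\z_i$ and the observation $\z_i+\theta\g$ are at
distance less than $r$. By Markov's inequality it has probability at least
$3/4$. Under the product of the two marginal distributions it has probability
at most $1/M$. The data processing inequality gives
\begin{equation}\label{fano}
 I_Y\big(r/(2\sqrt k)\big)\ge\tfrac34\ln M-\ln2 .
\end{equation}

(i) Take $\theta_\alpha=r_\alpha/(2\sqrt k)$ in~(\ref{infoineq}).
By~(\ref{M}) and~(\ref{fano}), $2\sigma^2\le\sigma^2+\tau\sigma$. So
$\sigma\le\tau$, as claimed.

(ii) The vector $(\ell_j)$ is an orthogonal projection of $(\Delta_j)$.
By~(\ref{alt}),
$$
 \sum_j\ell_j^2\le\sum_j|\Delta_j|\le4\sum_jd_j^2+2\sum_jH_j
 \le16\eps^2+2\sum_jH_j .
$$
Hence $I_Y(\theta)\le4\eps^2/\theta^2+16k$ for every $Y$, by~(\ref{info})
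and~(\ref{bint}). At $\theta=\eps/\sqrt k$ the right side is $20k$, so
by~(\ref{M}) and~(\ref{fano}) no set is $2\eps$-spread. A maximal family of
representatives at mutual distances at least $4\eps$ therefore has fewer than
$M$ members. They serve as the centers.
\qed
\end{pf}

Part (ii) is an approximate form of Odlyzko's observation~\cite{Odlyzko} that
a $k$-dimensional subspace contains at most $2^k$ vertices of the cube.

\section{Constructing the blown up approximation}\label{upper}

We first cut the set of rows into pieces that are covered by few small balls.
The procedure of repeatedly removing a well covered half is borrowed from
clustering algorithms (cf.~\cite{MP}).

\begin{lem}\label{pieces}
Let disjoint sets of row indices, called cells, be given. Each cell $U$ can
be partitioned into pieces $X_0,X_1,\dots$ with $|X_q|\le2^{-q}|U|$, and each
piece $X$ can be given a radius $r_X\ge0$, so that the following hold.
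\begin{itemize}
\item[(a)] The representatives of $X$ are covered by $4M$ closed balls of
radius $r_X$. The number $r_X$ does not exceed the radius of any ball that
contains the representatives of the whole cell.
\item[(b)] If $r_X>0$, then $|X|\ge M$.
\item[(c)] Summing over the pieces of all cells,
$\sum_X|X|r_X^2\le32k\tau^2$.
\end{itemize}
\end{lem}

\begin{pf}
Put $U_0=U$. While $U_q$ is nonempty, let $r_q$ be the least radius for which
$4M$ closed balls cover at least half of $U_q$. Let $X_q$ consist of
$\lceil|U_q|/2\rceil$ covered indices, put $r_{X_q}=r_q$, and let
$U_{q+1}=U_q\setminus X_q$. Only (c) needs proof.

Suppose that $r_q>0$. Start with $Y=X_q\cup X_{q+1}$, which has at least
$3|U_q|/4$ elements. As long as $|Y|\ge|U_q|/4$ and $Y$ is not $r_q$-spread,
choose an open ball of radius $r_q$ that covers more than $|Y|/M$ elements of
$Y$, and delete these. There are fewer than $4M$ such steps. If we ended with
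$|Y|<|U_q|/4$, then more than half of $U_q$ would be covered by these open
balls, and hence by closed balls of a smaller radius. This contradicts the
choice of $r_q$.

So there is an $r_q$-spread set $Y_q\subset X_q\cup X_{q+1}$ with
$|Y_q|\ge|U_q|/4\ge|X_q|/4$. The sets $Y_q$ with $q$ even, taken from all
cells, are disjoint, and so are those with $q$ odd. Two applications of
Proposition~\ref{spreadprop}(i) give~(c).
\qed
\end{pf}

The number of pieces may grow with $m$. To obtain a bound independent of the
size, we show that a coarse classification is already good enough outside a
few of them.

\begin{lem}\label{coarse}
There is a partition of the rows into at most $2^kM$ classes, with averaging
projection $\Pi$, such that all absolute row and column sums of
$\RRR=(\II-\Pi)\A$ are at most $D:=68k^2\eps^2$.
\end{lem}

\begin{pf}
Choose a set $J$ of $k$ rows of $\V$ whose determinant has the largest
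absolute value. By Cramer's rule, every row of $\V$ is a linear combination
of these with coefficients in $[-1,1]$. The same relations hold among the
columns of $\LL$. Hence every column of $\A$ is within $(k+1)\eps$ of the
span of the columns of $\A$ indexed by $J$.

Assign each row to one of the balls of Proposition~\ref{spreadprop}(ii)
containing its representative. Classify the rows by this ball and by their
entries in the columns $J$. Then every column of $\RRR$ has norm at most
$(k+1)\eps$. For a 0-1 vector with its mean subtracted, the sum of the
absolute values is twice the sum of the squares. Applying this in each class,
we see that the absolute column sums are at most $2(k+1)^2\eps^2\le D$.

Two rows of $\A$ in the same class have squared distance at most
$(8\eps)^2+(2\eps)^2$, so they differ in at most $68\eps^2$ places. Each row
of $\RRR$ is an average of such differences.
\qed
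\end{pf}

Let $\zeta_i$ be the $i$th row of $\RRR\V=(\II-\Pi)\Z$, that is, the
difference between $\z_i$ and its class mean. We have
\begin{equation}\label{R}
 \|\RRR-\RRR\V\V^T\|\le\eps,\qquad\|\RRR\|\le D,\qquad
 \sum_i\|\zeta_i\|^2\le kD^2 .
\end{equation}
For an integer $l$, {\em level} $l$ is the set of indices $i$ with
$2^{l-1}<\|\zeta_i\|\le2^l$. For a set $\Lambda$ of levels, let $\Z_\Lambda$
be obtained from $\RRR\V$ by replacing the rows outside these levels by zero.

\begin{lem}\label{levels}
Let $p\ge0$ be an integer with $t=2^{-p}D\ge2\eps$. There is a set
$\Lambda_p$ of at most $4k^2(p+1)$ levels whose complement $\Lambda_p^c$
satisfies $\|\Z_{\Lambda_p^c}\|\le2t$.
\end{lem}

\begin{pf}
Put $\kappa=\lceil\log_2(2k^3D^4/t^4)\rceil$, so that
$\kappa+1\le4k(p+1)$. Suppose that every level in $\Lambda$ exceeds every
level in $\Lambda'$ by more than $\kappa$. Let $\uu=\Z_\Lambda\x$ and
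$\uu'=\Z_{\Lambda'}\x'$ with unit vectors $\x,\x'$. By Lemma~\ref{coarse}
and~(\ref{R}),
\begin{equation}\label{orth}
 |\langle\RRR^T\uu,\RRR^T\uu'\rangle|\le D^2\|\uu\|_1\|\uu'\|_\infty
 \le D^22^{-\kappa}\sum_i\|\zeta_i\|^2\le\frac{t^4}{2k^2}.
\end{equation}

Scan the levels upwards, starting from the lowest nonempty one. Collect
consecutive levels into a run $\Lambda$ until $\|\Z_\Lambda\|>t$. Then call
the run complete, skip $\kappa$ levels, and start a new run. The final run is
never completed.

For each complete run choose a unit vector $\x$ such that
$\uu=\Z_\Lambda\x$ has $\|\uu\|>t$. Then
\begin{equation}\label{back}
 \|\RRR^T\uu\|\ge\langle\uu,\RRR\V\x\rangle=\|\uu\|^2 .
\end{equation}
The vectors $\uu/\|\uu\|$ have disjoint supports, so they are orthonormal.
By~(\ref{orth}) and~(\ref{back}), the Gram matrix of their images under
$\RRR^T$ has diagonal entries above $t^2$ and off-diagonal entries at most
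$t^2/(2k^2)$ in absolute value. If there were $k+1$ complete runs, we would
get $s_{k+1}^2(\RRR)\ge t^2/2>\eps^2$, contrary to~(\ref{R}). So there are at
most $k$.

Let $\Lambda_p$ consist of the last level of each complete run and of the
skipped levels. Then $|\Lambda_p|\le k(\kappa+1)$. What is left are at most
$k+1$ runs $\Lambda$, separated by the skipped levels, each with
$\|\Z_\Lambda\|\le t$. For a unit vector $\x$, the vector
$\uu=\Z_{\Lambda_p^c}\x$ is the sum of the vectors
$\uu_\Lambda=\Z_\Lambda\x$. By~(\ref{R}),
$\|\RRR^T\uu_\Lambda\|\le(t+\eps)\|\uu_\Lambda\|$. Inequality~(\ref{back})
holds for this $\uu$ too, and with~(\ref{orth}) it yields
$$
 \|\uu\|^4\le\|\RRR^T\uu\|^2\le\tfrac94t^2\|\uu\|^2+t^4 .
$$
This forces $\|\uu\|\le2t$.
\qed
\end{pf}

\begin{thm}\label{upperthm}
There is an absolute constant $C_0$ such that for all positive integers $k,a$
with $a\ge C_0^k$ and all $\eps\ge1$,
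$$
 \Phi(k,a,\eps)\le C\,(\eps+\tau a^{-1/k}).
$$
\end{thm}

\begin{pf}
Let $0<\eta\le\frac12$. We shall construct an $m\times k$ matrix $\QQ$ with
at most $(C_2/\eta)^k$ distinct rows, where $C_2$ is absolute, such that
\begin{equation}\label{goal}
 \|\Z-\QQ\|\le C(\eps+\eta\tau).
\end{equation}
This suffices. Indeed, take $C_0=2C_2$ and $\eta=C_2a^{-1/k}$. Then
$\rho_a(\A)\le\|\A-\QQ\V^T\|\le\eps+\|\Z-\QQ\|$. The same argument applies to
$\A^T$, and~(\ref{rhobeta}) gives the theorem.

{\it The pieces.} Let $p^*$ be the integer with $2\eps\le2^{-p^*}D<4\eps$.
Call a level selected if it belongs to one of
$\Lambda_0,\dots,\Lambda_{p^*}$, and let its index be the least $p$ for which
it belongs to $\Lambda_p$. If level $l$ has index $p$, then
$\|\Z_{\{l\}}\|\le4\cdot2^{-p}D$. For $p\ge1$ this follows from
Lemma~\ref{levels} applied to $p-1$, and for $p=0$ from~(\ref{R}). So the
number $N_l$ of rows in this level satisfies
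$$
 N_l4^l\le4\|\Z_{\{l\}}\|_F^2\le64kD^24^{-p}.
$$

Apply Lemma~\ref{pieces}, taking as cells the intersections of the selected
levels with the classes of Lemma~\ref{coarse}. The representatives of a cell
in level $l$ lie within $2^l$ of the class mean. Hence $r_X\le2^{l(X)}$,
where $l(X)$ is the level of the piece $X$.

Say that the piece $X_q$ of a cell in a level of index $p$ has {\em order}
$h=p+q+1$. At most $4k^2h^2$ pairs $(l,q)$ give order $h$, so there are at
most $4k^2h^22^kM$ pieces of order $h$. For one such pair, the sum of
$|X_q|4^l$ over the classes is at most $2^{-q}N_l4^l\le128kD^22^{-h}$. Since
$D\le68k^{5/2}\tau$, we obtain
\begin{equation}\label{decay}
 \sum_{X\text{ of order }h}|X|\,4^{l(X)}\le Ck^8h^22^{-h}\tau^2 .
\end{equation}
Put $\eta_h=\eta h^{4/k}$. We define $\QQ$ separately on three sets of rows.

{\it Rows in no piece.} Replace $\z_i$ by its class mean. These rows lie
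outside the levels of $\Lambda_{p^*}$, so by Lemma~\ref{levels} their errors
form a matrix of norm at most $8\eps$.

{\it Pieces with $\eta_h>1$.} Again use the class mean. Here $h>2^{k/4}$, so
$k\le4h$. Also $1<\eta^2h^8$. By~(\ref{decay}), the squared Frobenius norm of
the error is at most
$C\eta^2\tau^2\sum_hh^{18}2^{-h}\le C\eta^2\tau^2$.

{\it Pieces with $\eta_h\le1$.} If $r_X=0$, keep $\z_i$. Otherwise round each
coordinate of $\z_i$ at random, without bias, to one of the two neighboring
multiples of $\eta_hr_X/\sqrt k$. All roundings are independent. The error
vector $\xi_i$ satisfies
$$
 \|\xi_i\|\le\eta_hr_X,\qquad
 \EE\,\xi_i\xi_i^T\preceq\frac{\eta_h^2r_X^2}{k}\,\II .
$$
Let $F=\sum_X|X|\eta_h^2r_X^2$, summed over these pieces, with $h$ the order
of $X$. For $h\le2^k$ we have $\eta_h\le16\eta$, and we use
Lemma~\ref{pieces}(c). For $h>2^k$ we have $k\le h$, and we
use~(\ref{decay}). Together these give
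$$
 F\le C\eta^2k\tau^2+C\eta^2\tau^2\sum_hh^{18}2^{-h}\le C\eta^2k\tau^2 .
$$
By Lemma~\ref{pieces}(b), $\|\xi_i\|^2\le F/M$ for every $i$. Independence
now gives
$$
 \EE\,\Big\|\sum_i(\xi_i\xi_i^T-\EE\,\xi_i\xi_i^T)\Big\|_F^2
 \le\sum_i\EE\|\xi_i\|^4\le\frac{F^2}M\le\frac{F^2}{k^2}.
$$
So for some outcome $\|\sum_i\xi_i\xi_i^T\|\le2F/k\le C\eta^2\tau^2$. Fix
this outcome. The three estimates together prove~(\ref{goal}).

{\it The number of distinct rows.} Consider one of the $4M$ balls covering a
piece with $\eta_h\le1$ and $r_X>0$. The cubes of side $\eta_hr_X/\sqrt k$
centered at the distinct rounded points have disjoint interiors, and they lie
in the concentric ball of radius $\frac52r_X$. Comparing volumes, there are at
most $(11/\eta_h)^k=(11/\eta)^kh^{-4}$ such points. This bound also holds if
$r_X=0$. Including the class means, $\QQ$ has at most
$$
 2^kM+16k^22^kM^2(11/\eta)^k\sum_{h\ge1}h^{-2}\le(C_2/\eta)^k
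$$
distinct rows, because $M=M_0^k$.
\qed
\end{pf}

Theorems~\ref{lower} and~\ref{upperthm} together prove~(\ref{main}). Taking
block averages as in~(\ref{rhobeta}), the approximating matrix can be chosen
with entries in $[0,1]$, as in the definition of~\cite{BFK}. In the range
$2^k\le a<C_0^k$ we have proved only the lower bound.

\section{What the singular values alone reveal}\label{conseq}

We now return to the setting of~\cite{BFK}, where $k$ is fixed and the size
tends to infinity. For simplicity we take square matrices.

\begin{cor}\label{square}
Fix $k\ge1$ and $a\ge C_0^k$. For large $n$ and $1\le\eps\le\sqrt n$, the
maximum of $\beta_a(\A)$ over the $n\times n$ 0-1 matrices with
$s_{k+1}(\A)\le\eps$ is $\Theta(\eps^2)$, with constants depending only on
$k$ and $a$. In particular, the condition $s_{k+1}(\A)\le\eps_n$ guarantees
$\beta_a(\A)={\cal O}(\sqrt n)$ for $n\times n$ 0-1 matrices if and only if
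$\eps_n={\cal O}(n^{1/4})$.
\end{cor}

\begin{pf}
The upper bound follows from Theorem~\ref{upperthm}. For the lower bound, use
Proposition~\ref{ex1} with $T=\lceil50a^{1/k}\rceil$ and with the largest
multiple of $kT^k$ not exceeding $n$ as the size. Use also the block diagonal
matrix from the proof of Theorem~\ref{lower}, whose size is at most
$(a+1)\sqrt n\le n$. Complete both matrices with zeros. The sum of their two
values of $\beta_a$ is at least $c\,\eps^2a^{-1/k}/\sqrt k$. The last
assertion follows, since the maximum is monotone in $\eps$.
\qed
\end{pf}

Thus the assumption on the inner variances in~\cite{BFK} can be omitted for
0-1 matrices whose remaining singular values are ${\cal O}(n^{1/4})$,
provided that $C_0^k$ classes are allowed, and the exponent $1/4$ cannot be
raised. For comparison, (\ref{old}) gives this conclusion only when the
remaining singular values are bounded.

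At the level $\sqrt n$ considered in~\cite{BFK}, one may try to keep the
error bound by allowing more blocks. For $k\ge2$ the number of classes must
then be proportional to the number of rows.

\begin{cor}
Fix $k\ge1$. For infinitely many $n$ there is an $n\times n$ 0-1 matrix
$\A_n$ with $k$ singular values of order $n$ and all others at most
$\sqrt n$, such that $\beta_{a_n}(\A_n)={\cal O}(\sqrt n)$ implies
$a_n=\Omega(\sqrt n)$ if $k=1$, and $a_n=\Omega(n)$ if $k\ge2$.
\end{cor}

\begin{pf}
Take $n=kT^k$ and $\eps=\sqrt n$ in Proposition~\ref{ex1}, and let
$T\to\infty$. Either $a_n>(T/50)^k=\Omega(n)$, or the proposition gives
$n\,a_n^{-1/k}={\cal O}(\sqrt n)$, that is, $a_n=\Omega(n^{k/2})$.
\qed
\end{pf}

Both orders are best possible. For $k=1$, Theorem~\ref{upperthm} shows that
$\lceil\sqrt n\,\rceil$ classes suffice for large $n$, and with $n$ classes
every $n\times n$ matrix is blown up.

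\end{document}
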